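# Minimax Meeting Time of the Metropolis-Adjusted Langevin Algorithm for Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Schmidler and Chen proved that the Metropolis-adjusted Langevin algorithm (MALA) has minimax mixing time $\tilde\Theta(\kappa\sqrt d)$ from a warm start, where $d$ is the dimension and $\kappa=L/m$ is the condition number. We show that this guarantee cannot be upgraded to one on the meeting time of two coupled chains, and we determine the loss. When $\kappa\ge d^3$ is polynomial in $d$, the best Markovian coupling at the best step size needs $\tilde\Theta(\kappa d^{3/2})$ steps in the worst case. The cause is a threshold at step size $1/(Ld^{3/2})$, up to logarithmic factors. Below it, the reflection coupling meets in $\tilde O(1/(mh))$ steps of size $h$ on every smooth, strongly log-concave target. Above it, we construct a target that defeats all Markovian couplings. At the step size that is optimal for mixing, every Markovian coupling on this target needs $\exp(d^{\Omega(1)})$ steps.

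## 1. Introduction

The Metropolis-adjusted Langevin algorithm is a standard method for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. When $f$ is $L$-smooth and $m$-strongly convex, Wu, Schmidler and Chen (2022) identified its minimax mixing time from a warm start. Up to logarithms, the optimal step size is $1/(L\sqrt d)$ and the optimal number of steps is $\kappa\sqrt d$.

Their upper bound uses conductance and controls the law of one chain. Several applications need two copies of the chain, simulated step by step, to meet. The meeting time governs the cost of unbiased MCMC (Jacob et al., 2020) and of computable convergence bounds (Biswas et al., 2019). Such Markovian couplings also underlie proofs by Wasserstein contraction.

One might expect them to achieve the rate $\kappa\sqrt d$. Without the accept-reject step, two chains driven by the same noise contract at rate $mh$ for every step size $h\le 1/L$. Moreover, rejections are rare for $h\ll 1/(L\sqrt d)$. We show that rejections at a frequency only slightly above $1/d$ can keep the chains apart under every Markovian coupling.

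### 1.1 Related work

Dwivedi et al. (2019) proved mixing bounds for MALA that are linear in $d$. Chewi et al. (2021) obtained the dependence $\sqrt d$ from a warm start, Wu et al. (2022) the joint rate $\kappa\sqrt d$, and Chen and Gatmiry (2023) an extension beyond convexity. The best worst-case spectral gap at a fixed step size is $\tilde\Theta(1/(\kappa d))$ (Lee et al., 2021; Qin, 2026). The lower bounds in these papers exhibit slow convergence of a single chain, using Gaussians perturbed by cosines.

Eberle (2014) and Eberle and Majka (2019) analyzed couplings of MALA under bounds on higher derivatives. Bou-Rabee and Oberdörster (2023) treated the regime in which a whole coupling attempt is likely to contain no rejection. For random walk Metropolis, Papp and Sherlock (2022) showed that standard couplings can fail because one chain accepts while the other rejects. They designed couplings that synchronize these decisions. Our lower bound uses the same source of failure and shows that no such repair works for MALA in general.

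Non-Markovian couplings can attain the total variation distance (Griffeath, 1975), but Markovian ones need not (Burdzy and Kendall, 2000). The closest result to ours is that of Kumar and Ramesh (2001), who showed that Markovian couplings can be exponentially slow for the rapidly mixing Jerrum–Sinclair chain. Bou-Rabee et al. (2026) showed that they miss the optimal asymptotic rate for kinetic Langevin dynamics. Qin and Hobert (2021) established limitations of one-step drift and minorization, including for MALA.

### 1.2 Our contribution

We prove matching upper and lower bounds on the minimax meeting time. The lower bound covers every Markovian coupling, including those that know the target and have unlimited memory and computation. The upper bound is attained by the reflection coupling used in practice, and it assumes no higher derivatives.

| Guarantee | Best step size | Time scale |
|---|---|---|
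| Warm-start mixing (Wu et al., 2022) | $1/(Ld^{1/2})$ | $\kappa d^{1/2}$ |
| Spectral gap (Lee et al., 2021; Qin, 2026) | $1/(Ld)$ | $\kappa d$ |
| Markovian coupling (this work, $\kappa\ge d^3$) | $1/(Ld^{3/2})$ | $\kappa d^{3/2}$ |

*Table 1. Minimax rates for MALA, up to logarithmic factors.*

**Organization:** Section 2 sets up the problem. Section 3 states the results and the key lemmas, Section 4 contains the main proofs, and Section 5 discusses open questions. The appendices prove the remaining lemmas.

**Notations:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2. Background and problem set-up

### 2.1 Log-concave sampling under a warm start

Let $\mathcal A_{d,L,m}$ be the class of densities $\pi\propto e^{-f}$ with $mI\preceq\nabla^2f\preceq LI$. A law $\mu_0$ is *$M$-warm* if $\mu_0\le M\pi$. For a $\pi$-invariant chain with an $M$-warm start, every path event has at most $M$ times its stationary probability.

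### 2.2 MALA

From $x$, MALA proposes $Y\sim Q_x=\mathcal N(x-h\nabla f(x),2hI)$, with density $q(x,\cdot)$. It accepts a proposal $y$ with probability
$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\}.$$
The transition law is denoted by $\mathcal T_x$, and the chain is reversible for $\pi$. All theorems and corollaries below hold for both MALA and its $1/2$-lazy version.

### 2.3 Markovian couplings and meeting time

A *Markovian coupling*, also called a co-adapted coupling, is a process $(X_k,X_k')$ adapted to a filtration $(\mathcal F_k)$ such that, given $\mathcal F_k$,
$$X_{k+1}\sim\mathcal T_{X_k},\qquad X'_{k+1}\sim\mathcal T_{X'_k}.$$
Its *meeting time* is $\tau=\inf\{k:X_k=X_k'\}$. Let $t_{\rm meet}(\epsilon;\mu_0,\mu_0')$ be the least $T$ for which some Markovian coupling started from $\mu_0\otimes\mu_0'$ has $\mathbb P(\tau>T)\le\epsilon$.

The *reflection coupling* is defined as follows. Run a Brownian motion with covariance $2hI$ for unit time from the first proposal mean. From the second mean, follow its mirror image in the bisecting hyperplane until the paths meet, and then follow the first path. Use the endpoints as proposals, with one common uniform variable for the two acceptance decisions. This is the reflection-maximal coupling of Jacob et al. (2020).

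## 3. Main results

In parallel with the minimax mixing time of Wu et al. (2022), define the *minimax meeting time*
$$\mathsf T_{\rm meet}(d,L,m,\epsilon,M)=\inf_{h>0}\ \sup_{\pi\in\mathcal A_{d,L,m}}\ \sup_{M\text{-warm }\mu_0,\mu_0'}t_{\rm meet}(\epsilon;\mu_0,\mu_0').$$

Our first theorem treats small step sizes.

**Theorem 1.** *Let $\pi\in\mathcal A_{d,L,m}$, $M\ge1$, $\epsilon\in(0,1/2]$ and $h\le1/L$. Put $\ell_0=\log\frac{2dM}{mh\epsilon}$, and suppose that*
$$h\le\frac{c}{Ld^{3/2}\ell_0^4}.$$
*From any initial law with $M$-warm marginals, the reflection coupling satisfies*
$$\mathbb P\Big(\tau>\frac{C\ell_0\log(1/\epsilon)}{mh}\Big)\le\epsilon .$$

See Section 4.1 for the proof. The second theorem shows that no Markovian coupling tolerates appreciably larger steps.

**Theorem 2.** *There are universal constants $c_0,c,d_0>0$ with the following property. Let $d\ge d_0$ and $\kappa\ge d^3$, and let $K$ be a multiple of $4$ with $\log d\le K\le d^{c_0}$. For every*
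$$h\ge\frac{2K^{14}}{Ld^{3/2}}$$
*there is $\pi\in\mathcal A_{d,L,m}$ such that every Markovian coupling from independent $M$-warm starts satisfies, for all $T\ge0$,*
$$\mathbb P\Big(\min_{k\le T}|X_k-X_k'|\le L^{-1/2}\Big)\le M^2(T+1)e^{-cK}.$$

See Section 4.3 for the proof. As an example, take $\kappa=d^3$, constant $M$ and $\epsilon$, and the step size in Theorem 1 of Wu et al. (2022). The lazy chain then mixes in $\tilde O(d^{7/2})$ steps, while every Markovian coupling needs $\exp(d^{\Omega(1)})$ steps.

**Corollary 3.** *For $d$ larger than a universal constant, $d^3\le\kappa\le\exp(d^{c_0/2})$, $M\ge1$ and $\epsilon\in(0,1/2]$,*
$$\frac{c\,\kappa d^{3/2}}{\log^{14}\kappa}\le\mathsf T_{\rm meet}(d,L,m,\epsilon,M)\le C\kappa d^{3/2}\log^6\frac{\kappa M}{\epsilon}.$$

Theorem 2 also rules out one-step contraction at a useful rate in a specially designed distance.

**Corollary 4.** *Take the target of Theorem 2. Let $\Gamma\ge0$ be measurable, with $\Gamma(x,x')\ge1$ whenever $|x-x'|>L^{-1/2}$. Suppose a coupling kernel satisfies $\mathbb E\,\Gamma(X_1,X_1')\le(1-\gamma)\Gamma(x,x')$ from every pair $(x,x')$. Then*
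$$\gamma\le4e^{-cK}\log\Big(2\iint\Gamma\,d\pi\,d\pi\Big).$$

Both corollaries are proved in Section 4.4.

### 3.1 Meeting time upper bound

A step at which only one chain rejects adds about $hd$ to the squared distance. The rejection probability is at most about $Lh\sqrt d$. Below the threshold, rejections therefore add less than $h$ per step, which reflection can absorb.

Rejections also bias the mean of each step. For large $\kappa$, the pointwise bound on this bias exceeds the contraction. We use reversibility to show that the bias cancels along the path.

Consider the non-lazy chain under the assumptions of Theorem 1, and set
$$\ell=C_0\ell_0,\qquad p=16\ell Lh\sqrt d,\qquad\sigma=8\sqrt{\ell hd},\qquad s=16\sigma\sqrt\ell .$$
We take $C_0$ so large that each of the finitely many terms $e^{-c\ell}$ below is at most $(mh\epsilon/2dM)^{10}$. We then choose the constant in Theorem 1 so that
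$$mh\le p\le\frac{c_1}{d\ell^3}\tag{1}$$
for a sufficiently small universal $c_1$.

Let $\Lambda(x)$ be the mean at time $h$ of the Langevin diffusion $dZ_t=-\nabla f(Z_t)\,dt+\sqrt2\,dB_t$ started at $x$. Synchronous coupling gives
$$|\Lambda(x)-\Lambda(x')|\le e^{-mh}|x-x'|.\tag{2}$$

**Lemma 5.** *There are a set $\mathcal X$ with $\pi(\mathcal X^c)\le e^{-c\ell}$ and a function $\psi$ with $\psi(x,y)=-\psi(y,x)$ and $|\psi|\le2p\sigma$ such that the following hold for $x\in\mathcal X$.*

*(a) $|\nabla f(x)|\le2\ell\sqrt{Ld}$.*

*(b) With probability at least $1-e^{-c\ell}$, the proposal satisfies $|Y-x|\le\sigma$ and $\alpha(x,Y)\ge1-2p$.*

*(c) With $b(x)=\int\psi(x,y)\,\mathcal T_x(dy)$,*
$$\Big|\int y\,\mathcal T_x(dy)-\Lambda(x)-b(x)\Big|\le\sigma e^{-c\ell},\qquad|x-h\nabla f(x)-\Lambda(x)|\le Cp\sigma .$$

Write $\Delta_k=X_k-X_k'$ and $\beta_k=b(X_k)-b(X_k')$. Define
$$\phi(v)=\mathbf 1_{v\ne0}+\log\Big(1+\frac{|v|}{\sqrt h}\Big),\qquad r(v)=\max\{|v|,4s\},\qquad g(v)=\frac{v}{r(v)(r(v)+\sqrt h)}.$$
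Thus $g=\nabla\phi$ where $|v|>4s$.

**Lemma 6.** *For distinct $X_0,X_0'\in\mathcal X$, the reflection coupling satisfies*
$$\mathbb E\,\phi(\Delta_1)\le\phi(\Delta_0)-\frac{ch}{r(\Delta_0)^2}-cmh+\langle g(\Delta_0),\beta_0\rangle .$$

**Lemma 7.** *Let $T\le e^\ell$. There is a stopping time $\zeta$ with $\mathbb P(\zeta\le T)\le M(T+1)^2e^{-c\ell}$ such that $X_k,X_k'\in\mathcal X$ for $k<\zeta$, and for all $i\le j\le\zeta\wedge T$,*
$$\Big|\sum_{k=i}^{j-1}\langle g(\Delta_k),\beta_k\rangle\Big|\le1+Cps^2\ell\sum_{k=i}^{j-1}r(\Delta_k)^{-2}.$$

See Appendix A for the proofs.

### 3.2 Meeting time lower bound

The hard target has three groups of coordinates.

- A fast block $z$ carries a cosine perturbation, as in Chewi et al. (2021) and Wu et al. (2022), and causes rejections.
- A slow block $u$ determines $K$ oscillating features $G_1(u),\dots,G_K(u)$.
- A scalar $t$, moving at an intermediate speed, selects which feature modulates the rejection rate.

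If the features of the two chains differ, their rejection rates differ for some of the time. One chain must then sometimes move alone. To keep the features equal instead, the coupling must use different noise in order $K$ directions. Either choice pushes $u$ and $u'$ apart.

Throughout, $d$ is large and $K$ is as in Theorem 2. A random variable is $O^*(a)$ if its $L^q$ norm is at most $C_qK^Ca$ for each fixed $q$. Only finitely many such estimates are used. We choose $c_0\le1/100$ so small that every $O^*(d^{-1/8})$ term is at most $K^{-20}$ in the norms needed.

#### 3.2.1 A worst-case example

Let $n=\lfloor(d-1)/2\rfloor$ and $n'=d-1-n$, and write $x=(z,t,u)\in\mathbb R^{n'}\times\mathbb R\times\mathbb R^n$. Kashin's theorem (Kashin, 1977; see Ball, 1997, Lecture 4) provides a universal $\gamma_0\in(0,1]$ and orthonormal bases $e_1,\dots,e_n$ and $e_{n+1},\dots,e_{2n}$ of $\mathbb R^n$ with
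$$\sum_{i=1}^{2n}|\langle e_i,v\rangle|\ge\gamma_0\sqrt n\,|v|\quad\text{for all }v.\tag{3}$$

Put $\Omega=\gamma_0\sqrt n/32$. Split each basis into $K/4$ blocks of size at most $8n/K$. To each block $I$ attach the two functions
$$\sqrt{K/n}\sum_{i\in I}\cos(\Omega\langle e_i,u\rangle),\qquad\sqrt{K/n}\sum_{i\in I}\sin(\Omega\langle e_i,u\rangle).$$
Call the resulting functions $G=(G_1,\dots,G_K)$, and let $J(u)$ be the Jacobian of $G$.

Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$, and set $\chi_j(t)=\chi(Kt-j+1)$. With $\omega=d^{3/4}$ and $\rho(a)=\log(1+e^a)$, define
$$\theta(t,u)=t+K^{-4}\sum_{j=1}^K\chi_j(t)G_j(u),\qquad F(z)=\frac1{4d}\sum_{i=1}^{n'}\cos(\omega z_i),$$
$$\Phi(x)=\theta(t,u)+F(z),\qquad V(x)=\tfrac12|x|^2+d^{-1/2}\rho(\Phi(x)).$$

Let $S=\operatorname{diag}(\eta_zI_{n'},\eta_t,\eta_uI_n)$, where
$$\eta_z=K^{14}d^{-3/2},\qquad\eta_t=d^{-2},\qquad\eta_u=d^{-13/4}.$$
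The hard potential is $f(\tilde x)=V(h^{-1/2}S^{1/2}\tilde x)$. We work in the coordinates $x=h^{-1/2}S^{1/2}\tilde x$. There $\pi\propto e^{-V}$, and the proposal is
$$y=x+v,\qquad v=-S\nabla V(x)+(2S)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).$$

Let $\mathcal G$ be the set on which
$$|x|\le2\sqrt d,\qquad|t|\le\sqrt K,\qquad\max_j|G_j(u)|\le\sqrt K,\qquad\max_{k=1,2}\Big|\sum_i\cos(k\omega z_i)\Big|\le\sqrt{Kd}.$$

**Lemma 8.** *(a) Everywhere, $|G_j|\le8\sqrt{n/K}$, $\|J\|\le\sqrt n$, $\|\nabla^2G_j\|\le\sqrt{Kn}$ and $\operatorname{tr}\nabla^2G_j=-\Omega^2G_j$.*

*(b) If $1/2\le|u-u'|\le2$, then $\|J(u)-J(u')\|_F^2\ge cKn$.*

*(c) $\frac34\eta_uI\preceq h\nabla^2f\preceq2\eta_zI$.*

*(d) $\pi\le2\,\mathcal N(0,I)$ and $\pi(\mathcal G^c)\le e^{-cK}$.*

The rejection probability reveals $\theta$. Write $w=(t,u)$, and let $y_w$ be the corresponding part of $y$.

**Lemma 9.** *There is a number $p_0\in[cK^7/d,\,CK^7/d]$ such that, for $x\in\mathcal G$ and $\alpha=\alpha(x,y)$,*
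$$\mathbb E(1-\alpha)=p_0\,\rho'(\theta(t,u))+O(\sqrt K/d).$$
*Moreover, $1-\alpha=O^*(1/d)$ and $\nabla_{y_w}\alpha=O^*(d^{-1/2})$.*

See Appendix B for the proofs.

*Remark.* The chain also mixes quickly from individual typical points. Qin (2026, Remark 2.4) shows that MALA with $h=1/(2Ld)$ has spectral gap at least $c/(\kappa d)$. By Lemma 8(c), this applies with $1/(2hd)$ and $3\eta_u/(4h)$ in place of $L$ and $m$, giving a gap of at least $c\eta_u$. From $x\in\mathcal G$, the first accepted move has a $d^{Cd}$-warm law. The lazy chain therefore mixes from $x$ in $\tilde O(d^{17/4})$ steps, and a non-Markovian maximal coupling meets in that time.

#### 3.2.2 A barrier for all couplings

For a function $\varphi$ of the current states, let $\delta\varphi$ be its increment over one step.

**Lemma 10.** *There is a function $\Psi(x,x')$ with the following properties, for all $x,x'\in\mathcal G$ and every coupling of $\mathcal T_x$ and $\mathcal T_{x'}$.*

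*(a) $\big|\Psi-|u-u'|^2\big|\le1/4$ and $\mathbb P(|\delta\Psi|>1/K)\le e^{-cd}$.*

*(b) If $1/2\le|u-u'|\le2$, then $\mathbb E\,\delta\Psi\ge cK\eta_u$ and $\mathbb E(\delta\Psi)^2\le C\eta_u$.*

See Section 4.2 for the proof. The ratio of drift to variance is of order $K$, so crossing this region inward takes time exponential in $K$.

## 4. Proofs

### 4.1 Proof of Theorem 1

Let $T_0=\lceil C\ell/(mh)\rceil$ and $T=T_0\lceil\log_2(2/\epsilon)\rceil$. Since $mh\le c_1\ell^{-4}$, we have $T\le(mh)^{-2}$. Lemma 7 therefore gives $\mathbb P(\zeta\le T)\le\epsilon/2$.

Put $\tau'=\tau\wedge\zeta$. Fix $i\le T-T_0$, and condition on $\mathcal F_i$ on the event $\tau'>i$. Strong convexity and Lemma 5(a) give $|\Delta_i|\le4\ell\sqrt{Ld}/m$, so $\phi(\Delta_i)\le C\ell$.

Sum Lemma 6 from time $i$ to $\tau'\wedge(i+T_0)$ and apply Lemma 7. By (1), $ps^2\ell\le Cc_1h$. The sum in Lemma 7 is thus absorbed by the terms $-ch/r(\Delta_k)^2$. As $\phi\ge0$,
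$$cmh\,\mathbb E\big[(\tau'-i)\wedge T_0\mid\mathcal F_i\big]\le C\ell+1 .$$
For a large enough constant in $T_0$, this gives $\mathbb P(\tau'>i+T_0\mid\mathcal F_i)\le1/2$. Iterating, $\mathbb P(\tau'>T)\le\epsilon/2$, and hence $\mathbb P(\tau>T)\le\epsilon$.

For the lazy chain, share the holding coins and apply this result with $\epsilon/2$. The first $4T$ steps contain at least $T$ active ones, except with probability $e^{-T/2}\le\epsilon/2$. ∎

### 4.2 Proof of Lemma 10

Let $\vartheta=1$ for MALA and $\vartheta=1/2$ for the lazy chain. The following estimates for a single chain are proved in Appendix B.3.

**Lemma 11.** *For $x\in\mathcal G$:*

*(a) If the first three derivatives of $\varphi$ are $O(K)$, then $\delta\varphi(t)=O^*(1/d)$ and*
$$\mathbb E\,\delta\varphi(t)=\vartheta\eta_t\big(\varphi''(t)-t\varphi'(t)+O^*(d^{-1/2})\big).$$

*(b) $|\mathbb E\,\delta u+\vartheta\eta_uu|\le2\eta_u$, and $\mathbb E|B\,\delta u|^2\ge\frac12\eta_u\|B\|_F^2$ for every matrix $B$.*

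*(c) $|\mathbb E\,\delta G_j|\le C\eta_un\sqrt K$, $\ \delta G=O^*(d^{-9/8})$, and $\delta G=J(u)\,\delta u+O^*(d^{-7/4})$.*

**The function $\Psi$.** We use the perturbed test function method (Papanicolaou et al., 1977) to average over $t$. Let $Z\sim\mathcal N(0,1)$, $H_j(t)=\int_{-\infty}^t\chi_j$ and $\mu_j=\mathbb E\chi_j(Z)^2\ge c/K$.

For Lipschitz $H$, Stein's equation $\varphi'-t\varphi=H-\mathbb EH(Z)$ has a solution with $|\varphi|,|\varphi'|,|\varphi''|\le2\sup|H'|$ (Chen et al., 2011, Lemma 2.4). Hence there are $U_j,W_j$, vanishing at $0$ and with first three derivatives $O(K)$, such that
$$U_j''-tU_j'=\mathbb EH_j(Z)-H_j,\qquad W_j''-tW_j'=\mu_j-\chi_j^2 .$$

Put $\Upsilon_j(x)=U_j(t)+K^{-4}G_j(u)W_j(t)$, $\Delta=u-u'$ and $D=G(u)-G(u')$. For a constant $C_2\ge1$ chosen below, define
$$\Psi=\underbrace{|\Delta|^2}_{\Psi_1}+\underbrace{\frac{|D|^2}{4n}}_{\Psi_2}+\underbrace{C_2K^6\frac{\eta_u}{\eta_t}\langle D,\Upsilon(x)-\Upsilon(x')\rangle}_{\Psi_3}.$$

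**Part (a).** On $\mathcal G\times\mathcal G$ we have $|\Psi_2|+|\Psi_3|\le CK^C/d$. Except with probability $e^{-cd}$, both chains have $|\delta u|\le Cd^{-9/8}$ and $|\delta t|\le1$. Then $|\delta G|\le1$, so the bound on $|\Psi_2|+|\Psi_3|$ also holds after the step. On the same event $|\delta\Psi_1|\le Cd^{-5/8}$. This proves (a).

For (b), set
$$\mathsf N=\mathbb E|\delta\Delta|^2,\qquad\mathfrak d=|\rho'(\theta(t,u))-\rho'(\theta(t',u'))|.$$

**Unequal rejection rates create noise.** The probability that exactly one chain moves is at least the difference of the holding probabilities. By Lemma 9, it is at least $\vartheta p_0\mathfrak d-C\sqrt K/d$. The probability that a given chain moves with $|\delta u|^2<\eta_un$ is at most $e^{-cn}$. Therefore
$$\mathsf N\ge\eta_u\big(cK^7\mathfrak d-C\sqrt K\big).\tag{4}$$
Lemma 11(b) and $|\Delta|\le2$ give
$$\mathbb E\,\delta\Psi_1\ge\mathsf N-C\eta_u.\tag{5}$$

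**Equal features require noise.** By Lemma 11(c),
$$\delta D=(J(u)-J(u'))\,\delta u+J(u')\,\delta\Delta+O^*(d^{-7/4}).$$
Use $|a+b+e|^2\ge\frac12|a|^2-2|b|^2-2|e|^2$, Lemma 8(a,b) and Lemma 11(b). This gives $\mathbb E|\delta D|^2\ge c\eta_uKn-2n\mathsf N$. Also $|\mathbb E\,\delta D|\le C\eta_unK$. Thus
$$\mathbb E\,\delta\Psi_2\ge\eta_uK(c-C|D|)-\mathsf N/2.\tag{6}$$

**Unequal features lead to unequal rates.** Lemma 11 gives $\mathbb E\,\delta G_j=\eta_tO^*(d^{-1/4})$ and $\delta G_j\,\delta W_j=\eta_tO^*(d^{-1/8})$. Consequently,
$$\mathbb E\,\delta\Upsilon_j=\vartheta\eta_t\Big(\mathbb EH_j(Z)-H_j(t)+K^{-4}G_j(u)\big(\mu_j-\chi_j(t)^2\big)+O^*(d^{-1/8})\Big).$$
The supports of the $\chi_j$ have disjoint interiors, $\sum_j|\chi_j'|\le CK$, and $|\theta-t|\le K^{-7/2}$. Taylor's formula with integral remainder therefore gives
$$\sum_j\big|H_j(\theta)-H_j(t)-K^{-4}G_j(u)\chi_j(t)^2\big|\le CK^{-6}.$$
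Hence, with errors satisfying $\sum_j|\mathsf e_j|\le CK^{-6}$,
$$\mathbb E\,\delta\Upsilon_j=\vartheta\eta_t\big(\mathbb EH_j(Z)+K^{-4}\mu_jG_j(u)-H_j(\theta)+\mathsf e_j\big).$$

Subtract the same identity at $x'$, multiply by $D_j$, and sum over $j$. We have $|D_j|\le2\sqrt K$. Since $\sum_j\chi_j\le\mathbf 1_{[0,1]}\le C\rho''$, we also have
$$\sum_j|H_j(\theta(t,u))-H_j(\theta(t',u'))|\le C\mathfrak d.$$
The other terms of $\mathbb E\,\delta\langle D,\Upsilon(x)-\Upsilon(x')\rangle$ involve $\mathbb E\,\delta D$ or products $\delta D_j\,\delta\Upsilon_j$. By Lemma 11 and Cauchy–Schwarz, they are $\eta_tO^*(d^{-1/8})$ under every coupling. Altogether,
$$\mathbb E\,\delta\Psi_3\ge C_2\eta_u\big(cK|D|^2-CK^{13/2}\mathfrak d-C\sqrt K\big).\tag{7}$$

**Conclusion.** Adding (5)–(7) and using (4),
$$\frac{\mathbb E\,\delta\Psi}{\eta_u}\ge K\big(c-C|D|+cC_2|D|^2\big)+\big(cK^7-CC_2K^{13/2}\big)\mathfrak d-CC_2\sqrt K .$$
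Choose $C_2$ so that the first bracket is at least $c/2$ for all $D$. For large $K$, the right side is then at least $cK/4$.

Finally,
$$\delta\Psi=2\langle\Delta,\delta u-\delta u'\rangle+\sqrt{\eta_u}\,O^*(d^{-1/2}).$$
Each of $\langle\Delta,\delta u\rangle$ and $\langle\Delta,\delta u'\rangle$ has second moment at most $C\eta_u$, by comparison with the Gaussian proposal. This proves (b). ∎

### 4.3 Proof of Theorem 2

**Case $Lh\le d^{-3/10}$.** Here $Lh\ge2\eta_z$ and $mh\le d^{-33/10}\le\frac34\eta_u$. By Lemma 8(c), the target of Section 3.2.1 belongs to $\mathcal A_{d,L,m}$.

Set $\Xi=\min\{1,e^{-\lambda(\Psi-1)}\}$, where $\lambda=c_2K$ and $c_2\le1$ is small. We claim that on $\mathcal G\times\mathcal G$, under every coupling,
$$\mathbb E\,\delta\Xi\le e^{-cK}.\tag{8}$$
If $\Psi\le1$, then $\delta\Xi\le0$. If $\Psi>2$, Lemma 10(a) bounds the next value of $\Xi$ in mean by $e^{1-\lambda}+e^{-cd}$.

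If $1<\Psi\le2$, then Lemma 10(b) applies. The polynomial $1-a+a^2$ is positive, and it dominates $e^{-a}$ for $|a|\le1$. For small $c_2$, it follows that
$$\mathbb E\,\delta\Xi\le\Xi\big(-\lambda\,\mathbb E\,\delta\Psi+\lambda^2\,\mathbb E(\delta\Psi)^2\big)+e^{-cd}\le e^{-cd}.$$
This proves (8).

Stop when either chain leaves $\mathcal G$ or $|u_k-u_k'|\le1/2$. If we stop with both chains in $\mathcal G$, then $\Xi=1$. By Lemma 8(d), the probability of leaving $\mathcal G$ by time $T$ is at most $2M(T+1)e^{-cK}$. The same lemma and independence give
$$\mathbb E[\Xi_0;\,X_0,X_0'\in\mathcal G]\le e^{-\lambda}+\mathbb P(|u_0-u_0'|\le2)\le e^{-\lambda}+4M^2e^{-cd}.$$
Summing (8) up to the stopping time and decreasing $c$, we obtain
$$\mathbb P\Big(\min_{k\le T}|u_k-u_k'|\le\tfrac12\Big)\le M^2(T+1)e^{-cK}.$$
Outside this event, the distance in the original coordinates exceeds $\frac12\sqrt{h/\eta_u}\ge L^{-1/2}$.

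**Case $a=Lh>d^{-3/10}$.** Take $\pi=\mathcal N(0,I/L)$. At stationarity, each coordinate pair of $\sqrt L(X,Y)$ has covariance
$$\begin{pmatrix}1&1-a\\1-a&1+a^2\end{pmatrix},$$
with determinant $2a$. Its average with the covariance of the swapped pair has determinant $2a+a^4/4$. The stationary acceptance probability is therefore at most
$$\iint\sqrt{\pi(x)q(x,y)\,\pi(y)q(y,x)}\,dx\,dy=(1+a^3/8)^{-d/2}\le e^{-cd^{1/10}}.$$
So neither chain moves in $T$ steps, except with probability $2MTe^{-cd^{1/10}}$. The initial distance exceeds $L^{-1/2}$ except with probability $M^2e^{-cd}$. Since $K\le d^{1/10}$, the theorem follows. ∎

### 4.4 Proofs of Corollaries 3 and 4

For the upper bound in Corollary 3, apply Theorem 1 with $h=c/(Ld^{3/2}\log^4(\kappa M/\epsilon))$ and $c$ sufficiently small.

For the lower bound, take $\mu_0=\mu_0'=\pi$ and $K=4\lceil C\log\kappa\rceil$. If $h\ge2K^{14}/(Ld^{3/2})$, Theorem 2 gives $t_{\rm meet}\ge e^{cK}/2-1\ge\kappa d^{3/2}$.

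For smaller $h$, take $\pi=\mathcal N(0,I/m)$ and $\varphi(x)=\sqrt m\,x_1$. We may modify the coupling so that the chains stay together after $\tau$. The spectral theorem and the inequality $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$ give
$$\mathbb E\big(\varphi(X_T)-\varphi(X_0)\big)^2\le T\,\mathbb E\big(\varphi(X_1)-\varphi(X_0)\big)^2\le3Tmh .$$
If $\tau\le T$, then either the initial values of $\varphi$ are within $1/2$, or one of them changes by at least $1/4$. Thus $\mathbb P(\tau\le T)\le0.29+96Tmh$. This is less than $1/2$ for $T\le1/(500mh)$, so $t_{\rm meet}\ge c\kappa d^{3/2}/K^{14}$.

For Corollary 4, iterate the coupling kernel from $\pi\otimes\pi$ for $T=\lfloor e^{cK}/2\rfloor-1\ge e^{cK}/4$ steps. Theorem 2 gives
$$\tfrac12\le\mathbb E\,\Gamma(X_T,X_T')\le e^{-\gamma T}\iint\Gamma\,d\pi\,d\pi ,$$
which is the claim. ∎

## 5. Discussion

For $\kappa\ge d^3$ polynomial in $d$, asking a Markovian coupling to meet costs a factor $d$ over the minimax mixing time of MALA. Up to logarithms, the reflection coupling is minimax optimal in this range.

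Three questions remain open. First, we do not determine the minimax meeting time for smaller $\kappa$, since our example needs three separated time scales. Second, the hard target depends on $h$, as the minimax definition allows, and we do not know whether one target works for all step sizes. Third, couplings that look ahead are not covered, and it would be useful to know how much look-ahead recovers the rate $\kappa\sqrt d$. The logarithmic powers and the exponent $c_0$ have not been optimized.

## Appendix A. Lemmas related to the upper bound

### A.1 Proof of Lemma 5

We compare the proposal with the diffusion, following Chewi et al. (2021). Let $Q_x^\star$ be the law of the diffusion at time $h$. Choose its density $q^\star$ so that $\pi(x)q^\star(x,y)$ is symmetric, discarding a null set of states if necessary. Put $R=q^\star/q$. Then
$$\alpha(x,y)=\min\Big\{1,\frac{R(x,y)}{R(y,x)}\Big\},\qquad q^\star=\alpha\,q\,\max\{R(x,y),R(y,x)\}.\tag{9}$$

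Let $\mathcal X_0$ be the set in (a). Lee et al. (2020) prove that $\pi(|\nabla f|\ge\sqrt{Ld}+\ell\sqrt L)\le3e^{-\ell}$, so $\pi(\mathcal X_0^c)\le3e^{-\ell}$. On $\mathcal X_0$ we have $h|\nabla f(x)|^2\le d$. We claim that for $x\in\mathcal X_0$,
$$\int R(x,y)^a\,Q_x(dy)\le e\qquad\text{whenever }|a|\le a_0:=\frac1{8Lh\sqrt d}.\tag{10}$$

Note that $a_0\ge4$. Set $Z_t=x-t\nabla f(x)+\sqrt2B_t$ and
$$N=-\frac1{\sqrt2}\int_0^h\langle\nabla f(Z_t)-\nabla f(x),dB_t\rangle .$$
Its quadratic variation satisfies $\langle N\rangle\le L^2h^2d/3+2L^2\int_0^h|B_t|^2dt$. Jensen's inequality in $t$ gives
$$\mathbb E\,e^{3a_0^2\langle N\rangle}\le e^{1/64}\Big(1-\frac3{16d}\Big)^{-d/2}\le e .$$
By Girsanov's theorem, $R(x,Z_h)=\mathbb E[e^{N-\langle N\rangle/2}\mid Z_h]$. For $a\notin(0,1)$, conditional Jensen and Cauchy–Schwarz bound the left side of (10) by $(\mathbb E\,e^{(2a^2-a)\langle N\rangle})^{1/2}\le e$. For $a\in(0,1)$ it is at most $1$. This proves (10). In particular, every set $B$ satisfies
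$$Q_x^\star(B)^2\le e\,Q_x(B),\qquad Q_x(B)^2\le e\,Q_x^\star(B).\tag{11}$$

Consider the symmetric set
$$\mathcal E=\{(x,y):|x-y|\le\sigma,\ |\log R(x,y)|\le p,\ |\log R(y,x)|\le p\}.$$
Under $\pi(dx)Q_x^\star(dy)$, each of its three conditions fails with probability at most $Ce^{-\ell}$. For the first, use the Gaussian tail bound $Q_x(|y-x|>\sigma)\le e^{-2\ell}$ and (11). For the second, use Markov's inequality and (10) with exponents $1\pm a_0/2$. The third follows from the second by symmetry.

By (11), $\mathcal E^c$ also has probability at most $e^{-c\ell}$ under $\pi(dx)Q_x(dy)$. Markov's inequality gives $\mathcal X\subset\mathcal X_0$, with $\pi(\mathcal X^c)\le e^{-c\ell}$, on which $Q_x\{y:(x,y)\notin\mathcal E\}\le e^{-c\ell}$. Part (b) follows from (9).

Define
$$\psi(x,y)=(y-x)\big(1-\max\{R(x,y),R(y,x)\}\big)\mathbf 1_{\mathcal E}(x,y).$$
It is antisymmetric and bounded by $2p\sigma$. By (9), $b(x)=\int(y-x)(\alpha q-q^\star)\mathbf 1_{\mathcal E}\,dy$. The first error in (c) is therefore at most $\int|y-x|(1+R)\mathbf 1_{\mathcal E^c}\,dQ_x$. Hölder's inequality and (10) bound this by $\sigma e^{-c\ell}$. The second bound follows because $|b|\le2p\sigma$ and $|\mathbb E(1-\alpha)(Y-x)|\le Cp\sigma$. ∎

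### A.2 Proof of Lemma 6

Write $x,x'$ for the states, $\Delta=x-x'$, $r=r(\Delta)$ and $\hat\Delta=\mathbb E(Y-Y')$. Then $0<|\hat\Delta|\le|\Delta|$.

The distance $|Y-Y'|$ is the value at time $1$ of a Brownian motion $Z$ with variance $8h$, started at $|\hat\Delta|$ and absorbed at $0$. Let $\tau_0$ be the absorption time. Itô's formula gives
$$\phi(\hat\Delta)-\mathbb E\,\phi(Y-Y')=\mathbb P(\tau_0\le1)+\mathbb E\int_0^{1\wedge\tau_0}\frac{4h\,dt}{(Z_t+\sqrt h)^2}\ge\frac{ch}{r^2}.\tag{12}$$
The inequality holds because $\sup_{t\le1}Z_t\le|\hat\Delta|+2\sqrt h$ with probability at least $1/2$.

Call the proposals *typical* if both satisfy Lemma 5(b). The probability of typical proposals together with a rejection is at most $4p$. For atypical proposals, use $|\phi(a)-\phi(a')|\le1+|a-a'|/\sqrt h$, $|g|\le h^{-1/2}$ and Cauchy–Schwarz. They contribute at most $C\sqrt d\,e^{-c\ell}$ to the estimates below, which is negligible relative to $mh$.

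**Case $|\Delta|\le4s$.** Typical proposals give $\phi(\Delta_1)\le C\ell$, so
$$\mathbb E\,\phi(\Delta_1)\le\mathbb E\,\phi(Y-Y')+Cp\ell .$$
Also $|\langle g(\Delta),\beta_0\rangle|\le p$ and $h/r^2\ge c/(d\ell^2)$. The claim follows from (1) and (12).

**Case $|\Delta|>4s$.** On the ball of radius $2\sigma$ about $\Delta$, we have $\|\nabla^2\phi\|\le4/r^2$. For typical proposals, both $\Delta_1$ and $Y-Y'$ lie in this ball, and they coincide unless a rejection occurs. Thus
$$\mathbb E\,\phi(\Delta_1)\le\mathbb E\,\phi(Y-Y')+\langle g(\Delta),\mathbb E\Delta_1-\hat\Delta\rangle+\frac{Cp\sigma^2}{r^2}+C\sqrt d\,e^{-c\ell}.$$

Put $\tilde\Delta=\Lambda(x)-\Lambda(x')$. Lemma 5 gives $|\hat\Delta-\Delta|\le\sigma$ and $|\hat\Delta-\tilde\Delta|\le Cp\sigma$. Hence
$$\phi(\hat\Delta)\le\phi(\tilde\Delta)+\langle g(\Delta),\hat\Delta-\tilde\Delta\rangle+\frac{Cp\sigma^2}{r^2}.$$
By (2) and $|\Delta|\ge\sqrt h$, we have $\phi(\tilde\Delta)\le\phi(\Delta)-cmh$.

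Combine these inequalities with (12). Lemma 5(c) replaces $\mathbb E\Delta_1-\tilde\Delta$ by $\beta_0$ at negligible cost, and (1) gives $p\sigma^2\le Cc_1h$. ∎

### A.3 Proof of Lemma 7

We first use the forward-backward martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006). Let $\varphi(x,y)$ be antisymmetric with $|\varphi|\le\gamma$, and put $\bar\varphi(x)=\int\varphi(x,y)\,\mathcal T_x(dy)$. For the stationary chain, define
$$\mathcal M=\sum_{k=i}^{j-1}\big(\varphi(X_k,X_{k+1})-\bar\varphi(X_k)\big),\qquad\mathcal M^*=\sum_{k=i}^{j-1}\big(\varphi(X_{k+1},X_k)-\bar\varphi(X_{k+1})\big).$$
These have the same law by reversibility. The Hilbert-space Azuma inequality (Pinelis, 1994, Theorem 3.5) gives $\mathbb P(|\mathcal M|\ge a)\le2\exp(-a^2/(8\gamma^2(j-i)))$.

Up to boundary terms of norm at most $2\gamma$, the difference $\mathcal M-\mathcal M^*$ equals $2\sum\varphi(X_k,X_{k+1})$, and the sum $\mathcal M+\mathcal M^*$ equals $-2\sum\bar\varphi(X_k)$. So, except with probability $4e^{-\ell}$, both $\sum\varphi(X_k,X_{k+1})$ and $\sum\bar\varphi(X_k)$ have norm at most $4\gamma\sqrt{\ell(j-i)}$.

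Let $\zeta$ be the first $j$ at which a chain is outside $\mathcal X$ or, for some $i\le j$, one of the following fails:
$$|\Delta_j-\Delta_i|\le s\sqrt{j-i},\qquad\Big|\sum_{k=i}^{j}\beta_k\Big|\le ps\sqrt{j-i+1}.\tag{13}$$
Apply the preceding estimate to each chain, with $\varphi=\psi$ and with $\varphi(x,y)=(y-x)\mathbf 1_{|y-x|\le\sigma}$. Lemma 5(b), warmness and a union bound give the stated bound on $\mathbb P(\zeta\le T)$.

The rest is deterministic and follows Young's (1936) dyadic argument. Cut $[i,j)$ into consecutive blocks. A block starting at $a$ has length $N=\lfloor r_a^2/(4s^2)\rfloor\ge4$, where $r_a=r(\Delta_a)$. The last block may be shorter. By (13), $\Delta_k$ stays within $r_a/2$ of $\Delta_a$ throughout the block. On that ball, $r(\cdot)$ is comparable to $r_a$ and $g$ is $C/r_a^2$-Lipschitz.

For a subinterval $I$ of a block, let
$$\Sigma(I)=\sum_{k\in I}\langle g(\Delta_k)-g(\Delta_{\min I}),\beta_k\rangle .$$
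If $I$ is split into halves $I_1,I_2$, then (13) gives
$$|\Sigma(I)-\Sigma(I_1)-\Sigma(I_2)|=\Big|\Big\langle g(\Delta_{\min I_2})-g(\Delta_{\min I}),\sum_{k\in I_2}\beta_k\Big\rangle\Big|\le\frac{Cps^2|I|}{r_a^2}.$$
There are at most $C\ell$ levels of halving, and $\Sigma$ vanishes on singletons. A block of length $N$ therefore has $|\Sigma|\le Cps^2\ell N/r_a^2$.

The remaining term $\langle g(\Delta_a),\sum_k\beta_k\rangle$ is at most $ps\sqrt N/r_a\le p/2$ in absolute value. For a full block this is at most $4ps^2N/r_a^2$, and for the last block it is at most $1$. Summing over blocks proves the lemma. ∎

## Appendix B. Lemmas related to the lower bound

### B.1 Proof of Lemma 8

(a) Each gradient $\nabla G_j$ has squared norm at most $8\Omega^2$. The gradients form four families of mutually orthogonal vectors, so $\|J\|^2\le32\Omega^2\le n$. The other statements follow by direct differentiation.

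(b) Put $a_i=\Omega|\langle e_i,u-u'\rangle|$. Then
$$\|J(u)-J(u')\|_F^2=\frac{4K\Omega^2}{n}\sum_{i=1}^{2n}\sin^2(a_i/2).$$
By (3), $\sum a_i\ge16\Omega^2$, while $\sum a_i^2\le8\Omega^2$. The indices with $a_i\le1$ therefore have $\sum a_i\ge8\Omega^2$. By Cauchy–Schwarz they have $\sum a_i^2\ge cn$, which proves (b).

(c) At most one $\chi_j$ is active at each $t$. Part (a) thus gives, everywhere,
$$|\nabla\theta|\le\sqrt d,\qquad|\nabla F|\le d^{1/4}/4,\qquad\|\nabla^2\theta\|,\ \|\nabla^2F\|\le\sqrt d/4.\tag{14}$$
The matrix $\nabla^2\Phi$ is block diagonal in $(z,w)$, and
$$\nabla^2V=I+d^{-1/2}\rho'(\Phi)\nabla^2\Phi+d^{-1/2}\rho''(\Phi)\nabla\Phi\nabla\Phi^\top,\tag{15}$$
with $0<\rho'<1$ and $0<\rho''\le1/4$. Hence $h\nabla^2f=S^{1/2}\nabla^2V\,S^{1/2}\succeq\frac34S$. Its norm is at most
$$\tfrac54\eta_z+\tfrac14d^{-1/2}\big(\eta_z\sqrt d/16+\eta_td\big)\le2\eta_z .$$

(d) We have $0\le d^{-1/2}\rho(\Phi)\le d^{-1/2}(2+|t|)+8K^{-4}$. The Gaussian mean of the right side is less than $\log2$, so Jensen's inequality gives $\pi\le2\,\mathcal N(0,I)$.

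Under the Gaussian law, each $G_j$ and each cosine sum in the definition of $\mathcal G$ has independent bounded terms with exponentially small means. Hoeffding's inequality, Gaussian tail bounds and a union bound give $\pi(\mathcal G^c)\le e^{-cK}$. ∎

### B.2 Proof of Lemma 9

We have $\alpha=\min\{1,e^A\}$, where
$$A=V(x)-V(y)+\tfrac12\langle\nabla V(x)+\nabla V(y),v\rangle+\tfrac14\big(|S^{1/2}\nabla V(x)|^2-|S^{1/2}\nabla V(y)|^2\big).\tag{16}$$
By (14), $|\nabla_zV-z|\le d^{-1/4}$ and $|\nabla_wV-w|\le1$ everywhere. For $x\in\mathcal G$, it follows that
$$v_z=O^*(d^{-1/4}),\qquad\mathbb Ev_z=O^*(1/d),\qquad v_t=O^*(1/d),\qquad v_u=O^*(d^{-9/8}).$$
Factoring the difference of squares, the last term of (16) is
$$\eta_zO^*(d^{1/4})+\eta_tO^*(d^{1/2})=O^*(d^{-5/4}).$$

Put $a_0=\langle\nabla\Phi(x),v\rangle$, $a_1=\langle\nabla\Phi(y),v\rangle$ and $a_2=\Phi(y)-\Phi(x)$. The quadratic part of $V$ cancels from the first three terms of (16), so
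$$A=d^{-1/2}\Big(\rho(\Phi(x))-\rho(\Phi(y))+\tfrac12\rho'(\Phi(x))a_0+\tfrac12\rho'(\Phi(y))a_1\Big)+O^*(d^{-5/4}).\tag{17}$$

**Contribution of $\theta$.** On $\mathcal G$ we have $|\partial_t\theta|\le2$. The Gaussian variable $\langle\nabla_u\theta(w),v_u\rangle$ has mean and variance $O(\eta_ud)$. Thus $\langle\nabla\theta(w),v_w\rangle=O^*(1/d)$. By the Hessian bound in (14), $\theta$ contributes $O^*(1/d)$ to each of $a_0,a_1,a_2$.

**Contribution of $F$.** Write $\omega y_i=\gamma_i+\varsigma\xi_i$ for the coordinates of the $z$ block. Here $\gamma_i$ is deterministic and $\varsigma=\sqrt2K^7$. For $k\le2$ and $j\in\{1,2\}$,
$$|\mathbb E\,\xi_i^ke^{\mathrm ij\varsigma\xi_i}|\le C\varsigma^2e^{-\varsigma^2/2}\le d^{-10}.\tag{18}$$
By independence, $F(y_z)$ has $L^q$ norm $O(d^{-1/2})$ for fixed $q$, while $|F(z)|\le\sqrt{K/d}$. Likewise $\langle\nabla F(z),v_z\rangle$ and $\langle\nabla F(y_z),v_z\rangle$ are $O^*(d^{-1/2})$. The mean of $v_z$ contributes only $O^*(d^{-3/4})$ to them.

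Hence $a_0,a_1,a_2=O^*(d^{-1/2})$, $\mathbb E|a_2|\le C\sqrt{K/d}$, and
$$\frac{a_0+a_1}2=-\frac{\varsigma}{8d}\sum_iZ_i+O^*(d^{-3/4}),\qquad Z_i=\xi_i\big(\sin(\omega z_i)+\sin(\gamma_i+\varsigma\xi_i)\big).$$
Substituting in (17),
$$A=-\rho'(\Phi(x))\frac{\varsigma}{8d^{3/2}}\sum_iZ_i+O(d^{-1/2}|a_2|)+O^*(d^{-5/4}).\tag{19}$$
In particular, $0\le1-\alpha\le|A|=O^*(1/d)$.

**The rejection probability.** The $Z_i$ are independent with bounded third moments. By (18),
$$\mathbb EZ_i=O(d^{-10}),\qquad\mathbb EZ_i^2=1-\tfrac12\cos(2\omega z_i)+O(d^{-10}).$$
On $\mathcal G$, their sum therefore has standard deviation $\sqrt{n'}+O(\sqrt K)$.

A sum of independent centered variables with total variance one is within $3\sum\mathbb E|\cdot|^3$ of $Z\sim\mathcal N(0,1)$ in 1-Wasserstein distance (Chen et al., 2011, Theorem 3.1). Thus
$$\mathbb E\Big(\sum_iZ_i\Big)_+=\sqrt{n'}\,\mathbb EZ_++O(\sqrt K).$$
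Now use (19), $1-\alpha=(-A)_++O(A^2)$ and $|\Phi(x)-\theta(w)|\le\sqrt{K/d}$. This gives the first claim, with $p_0=\varsigma\sqrt{n'}\,\mathbb EZ_+/(8d^{3/2})$.

**The gradient.** Differentiating (16),
$$2\nabla_yA=\nabla V(x)-\nabla V(y)+\nabla^2V(y)\big(v-S\nabla V(y)\big).$$
By (14) and (15), for every vector $e$,
$$|\nabla_wV(x)-\nabla_wV(y)|\le2|v_w|+|a_2|,\qquad\big|(\nabla^2V(y)e)_w\big|\le2|e_w|+|\langle\nabla\Phi(y),e\rangle| .$$
For $e=v$, both bounds are $O^*(d^{-1/2})$. For $e=S\nabla V(y)$, we have $e_z=O^*(1/d)$ and $e_w=O^*(d^{-3/2})$, so the second bound is $O^*(d^{-3/4})$. Since $|\nabla_{y_w}\alpha|\le|\nabla_{y_w}A|$ almost everywhere, the proof is complete. ∎

### B.3 Proof of Lemma 11

For any $\varphi$, we have $\mathbb E\,\delta\varphi=\vartheta\,\mathbb E[\alpha\,(\varphi(y)-\varphi(x))]$. Gaussian integration by parts gives
$$\mathbb E[\alpha v]=S\big(-\nabla V(x)\,\mathbb E\alpha+2\,\mathbb E\nabla_y\alpha\big).$$
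On $\mathcal G$, $\partial_tV=t+O(d^{-1/2})$ and $|\nabla_uV-u|\le1$. Lemma 9 then yields
$$\mathbb E[\alpha v_t]=\eta_t\big(-t+O^*(d^{-1/2})\big),\qquad\big|\mathbb E[\alpha v_u]+\eta_uu\big|\le2\eta_u,$$
and also $\mathbb E[\alpha v_t^2]=\eta_t(2+O^*(1/d))$. Taylor's formula gives (a), and the first part of (b) is immediate.

The Gaussian vector $Bv_u$ satisfies $\mathbb E|Bv_u|^4\le3(\mathbb E|Bv_u|^2)^2$. By Cauchy–Schwarz and $1-\alpha=O^*(1/d)$,
$$\mathbb E[\alpha|Bv_u|^2]\ge\tfrac12\mathbb E|Bv_u|^2\ge\eta_u\|B\|_F^2 .$$
This completes (b).

For (c), the Gaussian vector $J(u)v_u$ is $O^*(\sqrt{\eta_un})=O^*(d^{-9/8})$. The second-order remainder of $G_j$ is at most $\sqrt{Kn}\,|v_u|^2=O^*(d^{-7/4})$. These facts give the last two statements.

For the first statement, expand $\mathbb E[\alpha(G_j(u+v_u)-G_j(u))]$ to third order.

- The linear term is $\langle\nabla G_j,\mathbb E[\alpha v_u]\rangle=O(\eta_un)$.
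- With $\alpha$ replaced by $1$, the quadratic term is $-\eta_u\Omega^2G_j+O(\sqrt{Kn}\,\eta_u^2d)=O(\eta_un\sqrt K)$.
- That replacement costs at most $\sqrt{Kn}\,\mathbb E[(1-\alpha)|v_u|^2]=O^*(\eta_u\sqrt d)$.
- The cubic remainder is at most $\sqrt{K/n}\,\Omega^3\sum_i\mathbb E|\langle e_i,v_u\rangle|^3=\eta_un\,O^*(d^{-5/8})$.

Their sum is $O(\eta_un\sqrt K)$. ∎
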